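\documentclass[12pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\dint}{\,\mathrm{d}}

\begin{document}

\title{Rates for Random Tessellation Forests Near a Low-Dimensional Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G08; Secondary 60D05}

\begin{abstract}
Random tessellation forests converge at the $d$-dimensional minimax rate when the input lies exactly in a $d$-dimensional subspace of $\RR^D$. We ask how much of this survives input noise. Our input is uniform on the unit ball of an unknown subspace of dimension $d\ge2$, plus orthogonal Gaussian noise of root mean square length $\tau\le1$. The regression function is an $s$-H\"older function of the noiseless input, $s\le 2$, and risk is measured away from the boundary of the ball. Suppose $D-d$ exceeds a constant multiple of $\log n$. We prove that every purely random forest has worst-case risk at least of order $(\tau^2/\log n)^s$, whatever its cell shapes and number of trees. Tuned isotropic STIT forests attain this bound when $\tau$ exceeds $n^{-1/(2s+d)}$ by a power of $n$. They attain the minimax rate $n^{-2s/(2s+d)}$ when $\tau\le n^{-1/(2s+d)}/\sqrt{\log n}$. Choosing axis-aligned splits from the data hardly helps: for fixed $\tau$ and $D\ge(\log n)^2$, Breiman's forest has worst-case risk at least of order $(\log n)^{-s}(\log\log n)^{-2s}$ under every tuning. In contrast, a STIT forest with split directions drawn from the estimated principal subspace attains the minimax rate for all $\tau\le1$.
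\end{abstract}

\maketitle

\section{Introduction}

Random forests \cite{Breiman} are routinely applied to data with many features, where worst-case theory predicts very slow convergence. A common explanation is that such data have few degrees of freedom and that forests exploit this without being told to. The explanation can be tested most precisely on purely random forests, whose partitions are drawn independently of the data \cite{ArlotGenuer}. Mourtada, Ga\"iffas and Scornet \cite{MGS} proved minimax rates for Mondrian forests. O'Reilly and Tran \cite{OT} extended them to the oblique forests built from stable under iteration (STIT) tessellations and Poisson hyperplane tessellations. They also showed that if the input is supported in a $d$-dimensional linear subspace of $\RR^D$, then the rate for smoothness $s\le2$ is $n^{-2s/(2s+d)}$, subject to conditions on the density and the boundary when $s>1$. The forest does not need to know the subspace.

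Measured features do not lie exactly in a subspace. Two of the questions left open in \cite{OT} are whether the rates extend to weaker notions of low dimensionality, and whether it helps to let the split directions depend on the covariate distribution. We study both in a basic factor model. The input is uniform on the unit ball of an unknown subspace of dimension $d\ge 2$, and is perturbed by isotropic Gaussian noise in the orthogonal complement, of root mean square length $\tau\le1$. The regression function depends only on the unperturbed input. Such noise looks harmless. Principal component analysis removes it, and in high dimension it shifts all squared distances by nearly the same amount \cite{ElKaroui}.

Our first main result (Theorem \ref{t:lower}) shows that no purely random forest can ignore it. If $D-d$ is at least a constant multiple of $\log n$, then every such forest has worst-case risk at least of order
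\[
 \left(\frac{\tau^2}{\log n}\right)^{s}.
\]
The cells may be arbitrary measurable sets, the partitions need not be stationary or mutually independent, and the number of trees is unrestricted. Thus a fixed noise level, however small, turns the polynomial rate of \cite{OT} into a logarithmic one. If the boundary is included in the risk, this happens even for linear regression functions.

Our second main result (Theorem \ref{t:upper} and Corollary \ref{c:phase}) shows that the bound is sharp, including its logarithm. For the risk away from the boundary, isotropic STIT and Poisson hyperplane forests attain it whenever $\tau$ exceeds the minimax bandwidth $h_n=n^{-1/(2s+d)}$ by a power of $n$. They attain the minimax rate when $\tau\le h_n/\sqrt{\log n}$. In both ranges, no data-independent partition improves on the isotropic forests of \cite{OT} by more than a constant factor. The bounds in \cite{OT} use the diameter of the zero cell and the number of cells meeting the support. Here the first grows with $D$ and the second is infinite, so we replace both by estimates that do not depend on $D$.

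Our third main result (Theorem \ref{t:adaptive}) concerns trees that are fitted to the data. It is an approximation lower bound for sums of axis-aligned or sparse oblique trees, in terms of the size of the trees and their total weight. It therefore applies regardless of the splitting rule. For fixed $\tau$ and $D\ge(\log n)^2$, it shows that Breiman's algorithm has worst-case risk at least of order $(\log n)^{-s}(\log\log n)^{-2s}$. For $D\ge(\log n)^4$, it gives a logarithmic lower bound for boosted axis-aligned ensembles of polynomial size and weight. Finally, a short argument (Theorem \ref{t:pca}) shows that a STIT forest with directions drawn from the estimated principal subspace recovers the minimax rate away from the boundary. In this model, adapting the directional distribution to the covariates makes the difference between a logarithmic and a polynomial rate.

Several earlier results are related. Random projection trees adapt to intrinsic dimension \cite{DasguptaFreund,KpotufeDasgupta}, and Guha \cite{Guha} bounds the cell diameters of random cut trees near an affine subspace. These guarantees concern scales at which the data look low-dimensional, whereas our question is what happens below the noise scale. Polynomial lower bounds are known for centered forests \cite{Klusowski}, for single trees on additive models \cite{TAY}, and for axis-aligned Mondrian trees on ridge functions \cite{OReilly}. The last paper also proves rates for oblique Mondrian forests with estimated directions, and Theorem \ref{t:pca} is in that spirit. Greedy splitting fails on certain sparse interactions \cite{TKB}. The closest result to Theorem \ref{t:adaptive} that we know is due to Nakayama \cite{Nakayama}. By counting the coordinates that a forest inspects, he shows that axis-aligned classification forests with a limited number of trees fail for fixed $n$ when the signal-to-noise ratio of each coordinate tends to zero. In our setting this ratio does not tend to zero, $n$ grows, and the forest may inspect every coordinate. Logarithmic rates also occur in regression with errors in variables \cite{FanTruong}, but there they are minimax rates, while here they are caused by the estimator.

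The proofs borrow from several areas. Theorem \ref{t:lower} rests on the Gaussian level-one inequality, used much as Barnes, Han and \"Ozg\"ur \cite{BHO} use it to bound the Fisher information of a quantized sample. Lower bounds for locality-sensitive hashing \cite{OWZ} express a similar obstruction. The key lemma for Theorem \ref{t:adaptive} is a Gaussian relative of the Fourier growth bounds for Boolean decision trees \cite{OS,Tal}. The proof of Theorem \ref{t:upper} uses the linear decoder of one-bit compressed sensing \cite{PV}, together with the bias decomposition of \cite{ArlotGenuer,MGS,OT}.

\subsection*{Organization}
Section \ref{s:prelim} describes the input model and the facts we need from stochastic geometry. Section \ref{s:cells} proves four lemmas on cells near a subspace. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. Section \ref{s:discussion} lists what remains open.

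\section{Preliminaries}\label{s:prelim}

Throughout, $d\ge2$ and $s\in(0,2]$ are fixed, and $n\ge3$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $s$, and in particular not on $D$. We write $|\cdot|$ for the Euclidean norm, $B^j$ for the unit ball of $\RR^j$, $\kappa_j$ for its volume, and $\gamma_w$ for the density of $N(0,w^2I_d)$. The vector $\xi$ is standard Gaussian in $\RR^D$.

\subsection{Inputs Near a Subspace}

Let $D>d$ and $\tau\in(0,1]$, and let $U$ be a $D\times d$ matrix with orthonormal columns. The input is
\begin{equation}\label{e:input}
 X=UT+\sigma(I-UU^\top)\xi,\qquad \sigma:=\frac{\tau}{\sqrt{D-d}},
\end{equation}
where $T$ is uniform on $B^d$ and independent of $\xi$. Thus $T=U^\top X$, and $\tau^2$ is the mean squared distance from $X$ to the range of $U$. We write $\EE_U$ for the average over a uniformly distributed $U$.

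For a bounded measurable function $F:\RR^D\to\RR$, define
\[
 \widetilde F(x):=\EE[F(x+\sigma\xi)],\qquad F_U(t):=\EE[F(Ut+\sigma(I-UU^\top)\xi)]
\]
for $x\in\RR^D$ and $t\in\RR^d$. Then $F_U(T)=\EE[F(X)\mid T]$ and $\widetilde F(Ut)=(F_U*\gamma_\sigma)(t)$. Hence, for integrable $\varphi$,
\begin{equation}\label{e:smooth}
 \int_{\RR^d}\widetilde F(Ut)\varphi(t)\dint t=\int_{\RR^d}F_U(t)\,(\varphi*\gamma_\sigma)(t)\dint t .
\end{equation}

\subsection{Isotropic STIT and Poisson Hyperplane Tessellations}

Let $\{(u_j,r_j)\}$ be a Poisson process on $\RR^D\times\RR$ whose intensity is $\lambda$ times the product of the standard Gaussian measure and Lebesgue measure. The hyperplanes $\{x:\langle u_j,x\rangle=r_j\}$ generate an isotropic Poisson hyperplane tessellation, which we denote by $\Pcal(\lambda)$. The same hyperplane measure drives an isotropic STIT tessellation \cite{NagelWeiss}, and we say that both have \emph{parameter} $\lambda$. In the convention of \cite{OT}, the intensity or lifetime is $\lambda\EE|\xi|$, and the associated zonoid is the ball of radius $\lambda/\sqrt{2\pi}$. In any partition, $Z_x$ denotes the cell containing $x$.

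\begin{fact}[\cite{NagelWeiss,SchreiberThale}; see {\cite[Section 2.2]{OT}}]\label{f:same}
For each $x$, the cell $Z_x$ has the same distribution in the STIT and Poisson hyperplane tessellations with parameter $\lambda$.
\end{fact}

Let $V_j$ denote the $j$th intrinsic volume. The next fact is the isotropic cell count of \cite[Section 3.2]{OT}, written in our normalization.

\begin{fact}\label{f:count}
The expected number of cells of $\Pcal(\lambda)$ that meet a compact convex set $Q$ is
\[
 \sum_{j=0}^D\kappa_j\left(\frac{\lambda}{\sqrt{2\pi}}\right)^jV_j(Q).
\]
\end{fact}

\begin{fact}[\cite{McMullen,SW}]\label{f:intrinsic}
For compact convex $Q$, we have $V_1(Q)=\sqrt{2\pi}\,\EE[\max_{x\in Q}\langle\xi,x\rangle]$ and $V_j(Q)\le V_1(Q)^j/j!$. If $Q_1$ and $Q_2$ lie in orthogonal subspaces, then $V_j(Q_1+Q_2)=\sum_iV_i(Q_1)V_{j-i}(Q_2)$.
\end{fact}

\section{Cells Near a Subspace}\label{s:cells}

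The first two lemmas limit what a cell can reveal about $T$. The last two show what the cells of $\Pcal(\lambda)$ do reveal, and how many of them a sample occupies.

\subsection{Cells of a fixed partition}

For a countable measurable partition $\Pcal$ of $\RR^D$, let $\mathcal F_n(\Pcal)$ be the set of functions $F:\RR^D\to[-1,1]$ that are constant on each cell and nonzero on at most $n$ cells. For $\omega\ge1$, set
\[
 \varphi_\omega(t):=t_2^2\sin(\omega t_1)1_{\{|t|\le1/2\}},\qquad t\in\RR^d .
\]
In the following lemma, the $n$ cells and their values may depend on $U$, but the partition may not.

\begin{lemma}\label{l:fixed}
For every partition $\Pcal$ as above and every $\omega\ge1$,
\[
 \EE_U\sup_{F\in\mathcal F_n(\Pcal)}\big|\EE[F(X)\varphi_\omega(T)]\big|
 \le C\left(\omega\sigma+\frac1n+\frac{\sqrt{\log n}}{\omega\tau}\right).
\]
\end{lemma}

\begin{proof}
For a cell $Z$, let $p_Z(x):=\PP(x+\sigma\xi\in Z)$. If $p_Z(x)>0$, then $\nabla p_Z(x)=\sigma^{-1}p_Z(x)m$, where $m:=\EE[\xi\mid x+\sigma\xi\in Z]$. By Jensen's inequality,
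\[
 e^{|m|^2}\le\EE\big[e^{\langle m,\xi\rangle}\,\big|\, x+\sigma\xi\in Z\big]\le \frac{e^{|m|^2/2}}{p_Z(x)} .
\]
This gives the level-one inequality $|m|^2\le2\log(1/p_Z(x))$. Since $\sum_Zp_Z(x)=1$, we obtain
\begin{equation}\label{e:level1}
 \sum_{Z:\,p_Z(x)>n^{-2}}|\nabla p_Z(x)|\le\frac{2\sqrt{\log n}}{\sigma},\qquad x\in\RR^D .
\end{equation}

Let $F=\sum_Za_Z1_Z\in\mathcal F_n(\Pcal)$, and define the Lipschitz function
\[
 G(t):=\sum_Za_Z\big(p_Z(Ut)-n^{-2}\big)_+ .
\]
Then $|G|\le1$. Also $|G(t)-\widetilde F(Ut)|\le1/n$, because at most $n$ coefficients are nonzero. Translating $\varphi_\omega$ by $y$ changes it by at most $C\omega|y|$ in $L^1$, so $\|\varphi_\omega-\varphi_\omega*\gamma_\sigma\|_1\le C\omega\sigma$. By \eqref{e:smooth},
\begin{equation}\label{e:toG}
 \kappa_d\big|\EE[F(X)\varphi_\omega(T)]\big|=\left|\int F_U\varphi_\omega\right|\le C\omega\sigma+\frac Cn+\left|\int G\varphi_\omega\right| .
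\end{equation}

Now let $t^\perp:=(-t_2,t_1,0,\dots,0)$ and $\mathcal L:=\langle t^\perp,\nabla\rangle$. We have
\[
 \mathcal L\big(t_2\cos(\omega t_1)\big)=t_1\cos(\omega t_1)+\omega t_2^2\sin(\omega t_1).
\]
The field $t^\perp$ is divergence free and tangent to centered spheres. Integration by parts on $\frac12B^d$ therefore has no boundary term, and it gives
\[
 \left|\int G\varphi_\omega\right|\le\frac1\omega\left(C+\int_{\frac12B^d}|\mathcal LG|\right)\le\frac{C+I(U)}{\omega},
\]
where
\[
 I(U):=\int_{\frac12B^d}\ \sum_{Z:\,p_Z(Ut)>n^{-2}}\big|\langle\nabla p_Z(Ut),Ut^\perp\rangle\big|\dint t
\]
does not depend on $F$.

Fix $t\neq0$ and let $U$ be uniform. Since $t^\perp$ is orthogonal to $t$, the conditional distribution of $Ut^\perp$ given $Ut$ is uniform on a centered sphere of radius at most $1/2$ in $(Ut)^\perp$. Hence $\EE_U[|\langle v,Ut^\perp\rangle|\mid Ut]\le|v|/(2\sqrt{D-1})$ for every vector $v$ determined by $Ut$. By \eqref{e:level1} and $\sigma\sqrt{D-1}\ge\tau$, we get $\EE_U[I(U)]\le C\sqrt{\log n}/\tau$. Inserting this in \eqref{e:toG} and using $\sqrt{\log n}/\tau\ge1$ proves the lemma.
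\end{proof}

\subsection{Leaves of axis-aligned and sparse trees}

\begin{definition}\label{d:complexity}
Let $k\ge1$. A function on $\RR^D$ is a \emph{tree of complexity $k$} if it is constant on the cells of a finite measurable partition that satisfies one of the following conditions.
\begin{itemize}
\item[(a)] The cells are the leaves of a binary tree with axis-aligned splits and at most $e^k$ leaves.
\item[(b)] The indicator function of each cell depends on at most $k$ coordinates.
\end{itemize}
\end{definition}

Case (a) places no separate restriction on depth. Case (b) includes oblique trees of depth $\ell$ in which each split uses at most $k/\ell$ features. Let $\theta:=D^{-1/2}(1,\dots,1)$.

\begin{lemma}\label{l:strip}
Let $F$ be a tree of complexity $k$, and let $x\in\RR^D$. Then $\zeta\mapsto\widetilde F(x+\zeta\theta)$ extends to an entire function, whose modulus is at most $2\|F\|_\infty$ on the strip $|\mathrm{Im}\,\zeta|\le\tau/(5\sqrt k)$.
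\end{lemma}

\begin{proof}
The extension is given by the Gaussian change of measure
\[
 \widetilde F(x+\zeta\theta)=\EE\left[F(x+\sigma\xi)\exp\left(\frac{\zeta\langle\theta,\xi\rangle}{\sigma}-\frac{\zeta^2}{2\sigma^2}\right)\right].
\]
The real part of $\zeta$ can be absorbed in $x$, so let $\zeta=iy$ with $|y|\le\tau/(5\sqrt k)$. Put $a:=y/(\sigma\sqrt D)$, so that $a^2\le1/(25k)$. It suffices to show that $\sum_Z|w_Z|\le2$, where
\[
 w_Z:=\EE\Big[1_Z(x+\sigma\xi)\prod_{j=1}^De^{ia\xi_j+a^2/2}\Big].
\]
Each factor of the product has mean one. In case (b) we integrate out the unused coordinates and get $|w_Z|\le e^{ka^2/2}\,\PP(x+\sigma\xi\in Z)$, which is enough.

For case (a), let $\chi(q):=q\log(e/q)$ on $[0,1]$ and $\chi(q):=1$ for $q>1$. This function is nondecreasing and concave with $\chi(0)=0$, so it is subadditive. We first claim that for an interval $I$ with $q:=\PP(\xi_1\notin I)<1$,
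\begin{equation}\label{e:onedim}
 \big|\EE[e^{ia\xi_1+a^2/2}\mid\xi_1\in I]\big|\le e^{b\chi(q)},\qquad b:=3a^2 .
\end{equation}
This is clear if $q=0$. Otherwise, Jensen's inequality and $\EE[e^{\xi_1^2/4}]=\sqrt2$ give $\EE[\xi_1^2\mid\xi_1\notin I]\le4\log(\sqrt2/q)$. For the event $E:=\{\xi_1\in I,\ \xi_2\in I\}$, it follows that
\[
 \EE[(\xi_1-\xi_2)^21_{E^c}]\le2\,\EE[(\xi_1^2+1)1_{\{\xi_1\notin I\}}]\le8\chi(q).
\]
Since $0\le1-\cos v\le v^2/2$,
\[
 \EE[1-\cos(a(\xi_1-\xi_2))\mid E]\ge\EE[(1-\cos(a(\xi_1-\xi_2)))1_E]\ge1-e^{-a^2}-4a^2\chi(q).
\]
The square of the left side of \eqref{e:onedim} equals $e^{a^2}\EE[\cos(a(\xi_1-\xi_2))\mid E]$. It is thus at most $1+4a^2e^{a^2}\chi(q)\le e^{2b\chi(q)}$, as claimed.

Now send the point $x+\sigma\xi$ down the tree, and discard the nodes that it reaches with probability zero. For an edge $e$, let $\pi_e$ be the conditional probability of following $e$ from its parent. A leaf $Z$ corresponds to an event $\{\xi\in I_1\times\dots\times I_D\}$. By independence, $\PP(\xi_j\in I_j)$ is the product of $\pi_e$ over the edges on the path to $Z$ that split coordinate $j$. So $\PP(\xi_j\notin I_j)$ is at most the sum of $1-\pi_e$ over these edges. By \eqref{e:onedim} and subadditivity,
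\[
 |w_Z|\le\prod_{e\text{ on the path to }Z}\pi_e\exp\big(b\chi(1-\pi_e)\big).
\]
For a node $v$ with $J_v$ leaves below it, let $W_v$ be the sum of the corresponding products over the paths from $v$ to these leaves. We prove by induction that
\[
 W_v\le1+8b\log J_v .
\]
The right side is at most $1+8bk\le2$, so this will finish the proof. The claim is trivial at a leaf and is inherited by a node with one child. Suppose $v$ has two children, with edge probabilities $\pi_1,\pi_2$, sums $W_1,W_2$ and leaf counts $J_1,J_2$. Let $H:=\sum_i\pi_i\log(1/\pi_i)$. Since $H\ge2\pi_1\pi_2$,
\[
 \sum_i\pi_i\chi(1-\pi_i)=\pi_1\pi_2\Big(2+\log\frac1{\pi_1}+\log\frac1{\pi_2}\Big)\le2H .
\]
Using $e^{b\chi}\le1+2b\chi$, then $W_i\le2$, and finally the concavity of the logarithm, we conclude that
\[
 W_v\le\sum_i\pi_iW_i+8bH\le1+8b\sum_i\pi_i\log\frac{J_i}{\pi_i}\le1+8b\log(J_1+J_2).\qedhere
\]
\end{proof}

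\subsection{Spread of a cell along the subspace}

In the rest of this section, $P$ is the orthogonal projection onto a $d$-dimensional subspace $\Scal$ of $\RR^D$.

\begin{lemma}\label{l:spread}
There is a nonnegative random field $\Delta$, determined by the Poisson process $\{(u_j,r_j)\}$, such that $|Px-Px'|\le\Delta(x)+\Delta(x')$ whenever $x$ and $x'$ lie in the interior of the same cell of $\Pcal(\lambda)$, and
\[
 \EE[\Delta(x)^4]\le C\left(\frac1{\lambda^2}+\frac{|x-Px|}{\lambda}\right)^2,\qquad x\in\RR^D .
\]
\end{lemma}

\begin{proof}
Let $b_j(x):=1_{\{\langle u_j,x\rangle>r_j\}}$ and
\[
 \Psi(x):=\frac1\lambda\sum_j\big(b_j(x)-b_j(0)\big)Pu_j .
\]
The sum is finite, and $\Psi$ is constant on the interior of each cell. For a standard Gaussian $u$, the vector $Pu$ is independent of $\langle u,x-Px\rangle$. Therefore $\lambda(\Psi(x)-\Psi(Px))$ is a sum of a Poisson number of independent standard Gaussian vectors in $\Scal$, where the Poisson mean is $m:=\lambda\sqrt{2/\pi}\,|x-Px|$. Hence
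\begin{equation}\label{e:compound}
 \EE\big[|\Psi(x)-\Psi(Px)|^4\big]=d(d+2)(m+m^2)\lambda^{-4}.
\end{equation}

Next we show that $\Psi$ separates distant points of $\Scal$. Fix a $\frac14$-net of the unit sphere of $\Scal$ with at most $C$ points. For $e$ in the net, $y\in\Scal$ and $l\ge0$, let
\[
 K_{e,y}(l):=\#\{j:\ |Pu_j-e|\le1/4,\ \ 0\le r_j-\langle u_j,y\rangle<l/2\}.
\]
As a function of $l$, this is a Poisson counting process of rate $2c_1\lambda$, where $c_1>0$ depends only on $d$. Since $2(1-\exp(-1))>1$, the process $\exp(c_1\lambda l-K_{e,y}(l))$ is a supermartingale. By the maximal inequality, the variable
\[
 W(y):=\max_e\,\sup_{l\ge0}\,\big(c_1\lambda l-K_{e,y}(l)\big)\ge0
\]
satisfies $\PP(W(y)>v)\le C\exp(-v)$ for all $v\ge 0$.

Let $y'=y+le'$ for a unit vector $e'\in\Scal$, and choose $e$ in the net with $|e-e'|\le1/4$. Every term $(b_j(y')-b_j(y))\langle u_j,e'\rangle$ is nonnegative. If $j$ is counted by $K_{e,y}(l)$, then $\langle u_j,e'\rangle\ge1/2$, $b_j(y)=0$ and $b_j(y')=1$. Thus
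\[
 2\lambda|\Psi(y')-\Psi(y)|\ge K_{e,y}(l)\ge c_1\lambda|y'-y|-W(y).
\]
Apply this with $y=Px$ and $y'=Px'$. If $\Psi(x)=\Psi(x')$, it gives $|Px-Px'|\le\Delta(x)+\Delta(x')$ for
\[
 \Delta(x):=c_1^{-1}\big(2|\Psi(x)-\Psi(Px)|+\lambda^{-1}W(Px)\big).
\]
The moment bound follows from \eqref{e:compound} and the tail bound for $W$.
\end{proof}

\subsection{Number of occupied cells}

\begin{lemma}\label{l:occupied}
Let $\lambda\ge1$, and let $x_1,\dots,x_n\in\RR^D$ satisfy $|Px_i|\le2$ and $|x_i-Px_i|\le\delta$. The expected number of cells of $\Pcal(\lambda)$ that contain one of these points is at most
\[
 C\lambda^d\exp\big(C(\lambda^2\delta^2\log n)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
The points lie in $Q_1+Q_2$, where $Q_1$ is the ball of radius $2$ in $\Scal$ and $Q_2\subset\Scal^\perp$ is the convex hull of the points $x_i-Px_i$. The bound on the maximum of $n$ Gaussian variables gives $V_1(Q_2)\le\sqrt{2\pi}\,\delta\sqrt{2\log n}$. Also $\kappa_{i+j}\le\kappa_i\kappa_j$, since $B^{i+j}\subset B^i\times B^j$. By Facts \ref{f:count} and \ref{f:intrinsic}, the expected number of cells meeting $Q_1+Q_2$ is at most
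\[
 C\lambda^d\sum_{j\ge0}\frac{\kappa_ja^j}{j!},\qquad a:=\lambda\delta\sqrt{2\log n}.
\]
Stirling's formula gives $\kappa_j\le C^j/\sqrt{j!}$. The sum is therefore at most
\[
 \sum_{j\ge0}\left(\frac{(Ca)^{2j/3}}{j!}\right)^{3/2}\le\exp\Big(\tfrac32(Ca)^{2/3}\Big).\qedhere
\]
\end{proof}

\section{Main results}\label{s:main}

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where $X$ is given by \eqref{e:input} and
\[
 Y=g(T)+\varepsilon,\qquad\varepsilon\sim N(0,1)\text{ independent of }X .
\]
The regression function is $f(x)=g(U^\top x)$. Let $\Ccal^s$ be the following H\"older ball of functions $g:\RR^d\to[-1,1]$. For $s\le1$ we require $|g(t)-g(t')|\le|t-t'|^s$. For $s>1$ we require $|\nabla g|\le1$ and $|\nabla g(t)-\nabla g(t')|\le|t-t'|^{s-1}$. The quadratic risk and the interior risk of an estimator are
\[
 R(\hat f):=\EE[(\hat f(X)-f(X))^2],\qquad R^\circ(\hat f):=\EE[(\hat f(X)-f(X))^21_{\{|T|\le1/2\}}].
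\]
As in \cite{MGS,OT}, the boundary is removed for the sake of the upper bounds with $s>1$. Lower bounds on $R^\circ$ also hold for $R$. Set $h_n:=n^{-1/(2s+d)}$. Even when $U$ is known, every estimator has worst-case interior risk at least $c\,h_n^{2s}$ over $\Ccal^s$ \cite{Stone}.

The tree and forest estimators are those of \cite{OT}:
\begin{equation}\label{e:forest}
 \hat f_n(x,\Pcal):=\frac{\sum_{i=1}^nY_i1_{\{X_i\in Z_x\}}}{\sum_{i=1}^n1_{\{X_i\in Z_x\}}},\qquad
 \hat f_{n,M}(x):=\frac1M\sum_{m=1}^M\hat f_n(x,\Pcal_m),
\end{equation}
with $0/0=0$.

\begin{definition}
The forest \eqref{e:forest} is \emph{purely random} if $\Pcal_1,\dots,\Pcal_M$ are random countable measurable partitions of $\RR^D$ that are independent of the data and of $X$, and whose joint distribution does not depend on $U$ or $g$.
\end{definition}

The number of trees and the distribution of the partitions may depend on $n$, $d$, $D$, $s$ and $\tau$. Our first main result applies to all such forests.

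\begin{theorem}\label{t:lower}
There are constants $c,C>0$ such that the following holds for $n\ge C$, $D-d\ge C\log n$, $\tau\in(0,1]$ and every purely random forest.
\begin{itemize}
\item[(i)] There is $g\in\Ccal^s$ for which $\EE_U[R^\circ(\hat f_{n,M})]\ge c\,(\tau^2/\log n)^s$.
\item[(ii)] For the linear function $g(t)=t_1$, we have $\EE_U[R(\hat f_{n,M})]\ge c\,(\tau^2/\log n)^2$.
\end{itemize}
\end{theorem}

Next, let $\hat f_{\lambda,n,M}$ be the forest built from $M$ independent isotropic STIT tessellations, or from $M$ independent isotropic Poisson hyperplane tessellations, with parameter $\lambda$.

\begin{theorem}\label{t:upper}
Let $D-d\ge\log n$, $\tau\in(0,1]$ and $\lambda\ge1$, and put $h^2:=\lambda^{-2}+\tau/\lambda$. For every $U$ and every $g\in\Ccal^s$,
\[
 R^\circ(\hat f_{\lambda,n,M})\le C\left(h^{2s}+\frac{h^2}{M}1_{\{s>1\}}+\frac{\lambda^d}{n}\exp\big(C(\lambda^2\tau^2\log n)^{1/3}\big)\right).
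\]
For $s\le1$, the same bound holds for $R$.
\end{theorem}

Thus, once $\lambda$ exceeds $1/\tau$, the bandwidth in this bound decreases only like $\sqrt{\tau/\lambda}$, and the variance term limits $\lambda$ to order $(\log n)/\tau$. Combining the two theorems determines
\[
 \mathcal R_n:=\inf_{\text{purely random forests}}\ \sup_{U,\ g\in\Ccal^s}R^\circ(\hat f_{n,M}).
\]

\begin{corollary}\label{c:phase}
Let $n\ge C$ and $D-d\ge C\log n$. For every $\tau\in(0,1]$,
\begin{equation}\label{e:window}
 c\left(h_n^2+\frac{\tau^2}{\log n}\right)^s\le\mathcal R_n\le C\big(h_n^2+\tau^2\log n\big)^s .
\end{equation}
Moreover, for each fixed $\epsilon>0$, with constants that may also depend on $\epsilon$,
\[
 \mathcal R_n\asymp
 \begin{cases}
 n^{-2s/(2s+d)}&\text{if }\tau\le h_n/\sqrt{\log n},\\[2pt]
 (\tau^2/\log n)^s&\text{if }n^\epsilon h_n\le\tau\le1 .
 \end{cases}
\]
All the upper bounds are achieved by $\hat f_{\lambda,n,M}$ with a suitable $\lambda$ and any $M\ge n$. A single tree suffices if $s\le1$.
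\end{corollary}

We now turn to trees chosen from the data. Let $\mathcal T(k,A)$ be the set of finite sums $\sum_mF_m$ of trees of complexity $k$ with $\sum_m\|F_m\|_\infty\le A$. The number of summands is unrestricted.

\begin{theorem}\label{t:adaptive}
Let $k,A\ge1$ and $\tau\in(0,1]$, and put $\ell:=\log(eAk/\tau)$. Suppose that $D-d\ge Ck\ell^2$ and that the first column of $U$ is $\theta=D^{-1/2}(1,\dots,1)$. Then there is $g\in\Ccal^s$ such that
\[
 \inf_{F\in\mathcal T(k,A)}R^\circ(F)\ge c\left(\frac{\tau^2}{k\ell^2}\right)^s .
\]
\end{theorem}

\begin{corollary}\label{c:breiman}
Fix $\tau\in(0,1]$ and $b\ge1$, and let $U$ be as in Theorem \ref{t:adaptive}. The following statements hold for all large $n$, with constants that may depend on $\tau$ and $b$. The trees may depend on the data in any way.
\begin{itemize}
\item[(i)] Let $D\ge(\log n)^2$. Suppose $\hat f$ is an average of trees of complexity $b\log n$, each bounded by $\max_i|Y_i|$. Then
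\[
 \sup_{g\in\Ccal^s}R^\circ(\hat f)\ge c\,(\log n)^{-s}(\log\log n)^{-2s}.
\]
\item[(ii)] Let $D\ge(\log n)^4$. Suppose that, for each $g\in\Ccal^s$, the estimator $\hat f$ belongs to $\mathcal T(b\log n,n^b)$ with probability at least $1/2$. Then $\sup_{g\in\Ccal^s}R^\circ(\hat f)\ge c\,(\log n)^{-3s}$.
\end{itemize}
\end{corollary}

\begin{remark}
Each tree in Breiman's forest is axis-aligned, has at most $n$ leaves, and predicts an average of labels. Part (i) therefore covers this algorithm for every depth, resampling scheme, number of candidate features and number of trees. It also covers the oblique variant Forest-RC \cite{Breiman} when the depth is $O(\log n)$ and each split uses a bounded number of features. Part (ii) covers boosted axis-aligned trees of polynomial size and total weight.
\end{remark}

The last result shows that the estimation problem itself is not made harder by the noise. Let $\hat\Sigma$ be the empirical second moment matrix of $n$ further independent copies of $X$. These need no labels, and can be obtained by splitting the sample. Let $\hat P$ be the orthogonal projection onto the span of $d$ leading eigenvectors of $\hat\Sigma$. Define $\hat f^{\,\mathrm{pc}}_{\lambda,n,M}(x)$ by fitting the isotropic forest to the pairs $(\hat PX_i,Y_i)$ and evaluating it at $\hat Px$. Its directional distribution is uniform on the unit sphere of the estimated subspace.

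\begin{theorem}\label{t:pca}
Let $D-d\ge2(d+2)$, $\tau\in(0,1]$, $\lambda=1/h_n$ and $M\ge n$. For every $U$ and every $g\in\Ccal^s$,
\[
 R^\circ(\hat f^{\,\mathrm{pc}}_{\lambda,n,M})\le Cn^{-2s/(2s+d)} .
\]
\end{theorem}

\section{Proofs}\label{s:proofs}

The lower bounds over $\Ccal^s$ use the functions
\[
 g_\omega(t):=\tfrac12\omega^{-s}\sin(\omega t_1),
\]
which belong to $\Ccal^s$ for all $\omega\ge1$. Both upper bounds follow from one estimate for bounded noise, which we prove first.

\subsection{Risk Bound for Bounded Noise}

\begin{lemma}\label{l:risk}
Let $L$ be a $D\times d$ matrix with singular values in $[1/2,1]$, and let $P$ be the orthogonal projection onto its range. Replace \eqref{e:input} by $X=LT+N$, where $T$, $N$ and $\varepsilon$ are independent, $|N|\le\delta\le3$, and $|PN|\le\rho\le1/16$. Let $Y=g(T)+\varepsilon$ with $g\in\Ccal^s$. For $\lambda\ge1$ and $h^2:=\lambda^{-2}+\delta/\lambda$,
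\begin{multline*}
 \EE\big[(\hat f_{\lambda,n,M}(X)-g(T))^21_{\{|T|\le1/2\}}\big]\\
 \le C\left(h^{2s}+\rho^{2\min\{s,1\}}+\frac{h^2}M1_{\{s>1\}}+\frac{\lambda^d}n\exp\big(C(\lambda^2\delta^2\log n)^{1/3}\big)\right).
\end{multline*}
For $s\le1$, the indicator on the left can be omitted.
\end{lemma}

\begin{proof}
Given the data and $X$, the forest depends only on the $M$ independent cells containing $X$. By Fact \ref{f:same}, we may assume that the tessellations are Poisson. Let $\mu$ be the distribution of $X$. Almost surely, the cell boundaries are $\mu$-null.

Given one tessellation and $(T,N)$, draw $(T',N')$ from the distribution of $(T,N)$ conditioned on $X':=LT'+N'\in Z_X$. Let $\bar g(X)$ be the conditional mean of $g(T')$, and let $\bar g_m(X)$ be this quantity for the $m$th tessellation.

We begin with the variance. Suppose that $Z_X$ contains $K$ sample points. Their labels are conditionally independent, with mean $\bar g(X)$ and variance at most $2$. So the conditional mean squared difference between the tree and $\bar g(X)$ is at most $4/(K+1)$, including when $K=0$. By exchangeability, $(n+1)\EE[1/(K+1)]$ is the expected number of cells occupied by $X,X_1,\dots,X_n$. Jensen's inequality and Lemma \ref{l:occupied} give
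\[
 \EE\Big[\Big(\hat f_{\lambda,n,M}(X)-\frac1M\sum_m\bar g_m(X)\Big)^2\Big]\le\frac{C\lambda^d}n\exp\big(C(\lambda^2\delta^2\log n)^{1/3}\big).
\]

It remains to compare $M^{-1}\sum_m\bar g_m(X)$ with $g(T)$. Given the Poisson process, each of $X$ and $X'$ has distribution $\mu$. Moreover,
\begin{equation}\label{e:latent}
 L(T'-T)=P(X'-X)-PN'+PN .
\end{equation}
Lemma \ref{l:spread} therefore implies
\begin{equation}\label{e:fourth}
 \EE[|P(X'-X)|^4]\le Ch^4,\qquad\EE[|T'-T|^4]\le C(h+\rho)^4 .
\end{equation}
For $s\le1$ we get $\EE[(\bar g(X)-g(T))^2]\le\EE[|T'-T|^{2s}]\le C(h+\rho)^{2s}$, and Jensen's inequality completes the proof.

Let $s>1$, and write $\EE'$ for expectation given $(T,N)$. Under this conditioning, the $\bar g_m(X)$ are independent with variance at most $\EE'[|T'-T|^2]$. By \eqref{e:fourth}, their fluctuations contribute at most $C(h^2/M+\rho^2)$ to the risk. By Taylor's theorem and \eqref{e:latent}, their mean satisfies
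\begin{equation}\label{e:taylor}
 |\EE'[\bar g(X)]-g(T)|\le2\big|\EE'[P(X'-X)]\big|+4\rho+\EE'[|T'-T|^s].
\end{equation}

We bound the first term by symmetry. Suppose $|T|\le1/2$, and consider the cylinder $\Gamma:=\{x:|Px-PX|\le1/8\}$. For $x\in\Gamma$ and any possible value $N'$ of the noise, the point $Px-PN'$ is within $1/4$ of $LT$, and so belongs to $LB^d$. Hence, on $\Gamma$, the measure $\mu$ is a multiple of the product of Lebesgue measure on the range of $P$ and the distribution of $N-PN$. This restriction is invariant under the isometry $x\mapsto x-2P(x-X)$. The isometry fixes $X$, so it also preserves the distribution of $Z_X$.

Let $m_\Gamma$ be the mean of $P(x-X)$ under $\mu(\,\cdot\mid Z_X\cap\Gamma)$, with $m_\Gamma=0$ if this set is null. The isometry reverses the sign of $m_\Gamma$, so $\EE'[m_\Gamma]=0$. Since $|P(x-X)|\le3$ on the support of $\mu$, the mean of $P(x-X)$ under $\mu(\,\cdot\mid Z_X)$ differs from $m_\Gamma$ by at most $C\mu(\Gamma^c\mid Z_X)$. By Markov's inequality,
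\[
 \big|\EE'[P(X'-X)]\big|\le C\,\EE'[\mu(\Gamma^c\mid Z_X)]\le C\,\EE'[|P(X'-X)|^2].
\]
Now square \eqref{e:taylor}, integrate over $\{|T|\le1/2\}$, and use \eqref{e:fourth}. The result is at most $C(h^4+\rho^2+(h+\rho)^{2s})$. Since $h\le2$ and $1<s\le2$, this is at most $C(h^{2s}+\rho^2)$.
\end{proof}

We will also use a crude bound. Given all inputs and partitions, a forest is a combination of labels with nonnegative weights whose sum is at most one. If the partitions do not depend on the labels, its conditional mean squared error is thus at most $5$.

\subsection{Proof of Theorem \ref{t:lower}}

The function $\omega\mapsto\int\sin(\omega t_1)\varphi_\omega(t)\dint t$ is positive and continuous on $[1,\infty)$, and has a positive limit at infinity. So there is $c_0>0$ such that
\begin{equation}\label{e:c0}
 \frac1{\kappa_d}\int\sin(\omega t_1)\varphi_\omega(t)\dint t\ge2c_0,\qquad\omega\ge1 .
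\end{equation}
Let $\omega:=C_0\sqrt{\log n}/\tau$, and suppose that $n\ge C_0$ and $D-d\ge C_0^4\log n$. Each of the three terms in parentheses in Lemma \ref{l:fixed} is then at most $1/C_0$. We fix $C_0\ge1$ so large that, for every partition $\Pcal$,
\begin{equation}\label{e:small}
 \EE_U\sup_{F\in\mathcal F_n(\Pcal)}\big|\EE[F(X)\varphi_\omega(T)]\big|\le c_0 .
\end{equation}
From now on $U$ is uniform and is included in $\EE$. It is independent of the partitions, so \eqref{e:small} can be applied conditionally on them.

For (i), take $g=g_\omega$. After averaging over the label noise, the $m$th tree equals $\frac12\omega^{-s}$ times an element of $\mathcal F_n(\Pcal_m)$. By \eqref{e:c0} and \eqref{e:small},
\[
 \EE\big[(f(X)-\hat f_{n,M}(X))\varphi_\omega(T)\big]\ge\tfrac12c_0\omega^{-s}.
\]
Since $|\varphi_\omega(T)|\le1_{\{|T|\le1/2\}}$, the Cauchy--Schwarz inequality gives $\EE_U[R^\circ(\hat f_{n,M})]\ge\frac14c_0^2\omega^{-2s}$.

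For (ii), take $g(t)=t_1$, and let $\mu$ be the distribution of $X$ given $U$. Let $F_m$ be the orthogonal projection of $f$ in $L^2(\mu)$ onto the span of the indicators of the occupied cells of $\Pcal_m$. This is the conditional mean of the $m$th tree given $U$, $\Pcal_m$ and the cells in which the sample points fall. Therefore
\begin{equation}\label{e:projection}
 \EE\big[f(X)(f(X)-\hat f_{n,M}(X))\big]=\frac1M\sum_{m=1}^M\EE\big[(f(X)-F_m(X))^2\big].
\end{equation}
The function $\sin(\omega F_m)$ belongs to $\mathcal F_n(\Pcal_m)$. By \eqref{e:c0} and \eqref{e:small},
\[
 \omega\,\EE|f(X)-F_m(X)|\ge\EE\big[\big(\sin(\omega f(X))-\sin(\omega F_m(X))\big)\varphi_\omega(T)\big]\ge c_0 .
\]
So \eqref{e:projection} is at least $c_0^2\omega^{-2}$. Since $|f(X)|\le1$, we conclude that $\EE_U[R(\hat f_{n,M})]\ge c_0^4\omega^{-4}$. \qed

\subsection{Proof of Theorem \ref{t:upper} and Corollary \ref{c:phase}}

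By Gaussian concentration, the noise vector in \eqref{e:input} is longer than $3\tau$ with probability at most $e^{-2(D-d)}\le n^{-2}$. The event that this happens for one of the $n+1$ inputs contributes at most $C/n$ to the risk. Conditionally on its complement, the noise vectors are still independent and identically distributed. Lemma \ref{l:risk} then applies with $L=U$, $\delta=3\tau$ and $\rho=0$, and proves the theorem.

The lower bounds in the corollary follow from Theorem \ref{t:lower} and the minimax lower bound. For the upper bounds, note that if $M\ge n$, then the term $h^2/M$ is absorbed by the last term in Theorem \ref{t:upper}.

The upper bound in \eqref{e:window} is trivial if $h_n+\tau\sqrt{\log n}>1$. Otherwise take $\lambda:=(h_n+\tau\sqrt{\log n})^{-1}$. Then $h^2\le2\lambda^{-2}$, $\lambda^2\tau^2\log n\le1$ and $\lambda^d/n\le h_n^{2s}$. This proves \eqref{e:window}, and with it the case $\tau\le h_n/\sqrt{\log n}$.

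If $\tau\ge n^\epsilon h_n$, take $\lambda:=\eta(\log n)/\tau$, where $\eta>0$ is so small that the exponential factor in Theorem \ref{t:upper} is at most $n^\epsilon$. For large $n$ we have $\lambda\ge1$ and $h^2\le2\tau^2/(\eta\log n)$. Since $n\tau^{2s+d}\ge n^{2\epsilon}$, the variance term is at most
\[
 \frac{(\eta\log n)^dn^\epsilon}{n\tau^d}\le\tau^{2s}(\eta\log n)^dn^{-\epsilon},
\]
which is of smaller order than $(\tau^2/\log n)^s$. Bounded values of $n$ are covered by \eqref{e:window}. \qed

\subsection{Proof of Theorem \ref{t:adaptive} and Corollary \ref{c:breiman}}

For a large constant $C_0\ge1$, set
\[
 y:=\frac{\tau}{5\sqrt k},\qquad\Lambda:=C_0\ell,\qquad\omega:=\frac\Lambda y,\qquad w:=\frac y{\sqrt\Lambda},
\]
and take $g=g_\omega$. If $D-d\ge25C_0^2k\ell^2$, then $\omega\sigma\le1$, and so $\sigma\le w\le\Lambda^{-1/2}$. Define
\[
 \psi:=1_{\frac14B^d}*\gamma_w,\qquad\varphi(t):=\psi(t)\sin(\omega t_1),\qquad\Phi:=\varphi*\gamma_\sigma .
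\]
We have $|\Phi|\le1_{\frac14B^d}*\gamma_{\sqrt{w^2+\sigma^2}}\le1$ and $w^2+\sigma^2\le2/\Lambda$. A Gaussian tail bound gives
\begin{equation}\label{e:tail}
 \int_{|t|>1/2}|\Phi(t)|\dint t\le Ce^{-\Lambda/128}.
\end{equation}

Let $F\in\mathcal T(k,A)$. By Lemma \ref{l:strip}, the function $\widetilde F(Ut)$ is entire in $t_1$ and bounded by $2A$ for $|\mathrm{Im}\,t_1|\le y$. The function $\psi$ is also entire in $t_1$, and $|\psi(t+ive_1)|\le e^{v^2/(2w^2)}\psi(t)$ for real $t$ and $v$, where $e_1$ is the first coordinate vector. We may therefore move the $t_1$-integral to the line $\mathrm{Im}\,t_1=y$, which gives
\[
 \left|\int_{\RR^d}\widetilde F(Ut)\psi(t)e^{i\omega t_1}\dint t\right|\le2Ae^{-\omega y+y^2/(2w^2)}\int\psi\le CAe^{-\Lambda/2}.
\]
Taking imaginary parts and using \eqref{e:smooth}, we obtain $|\int F_U\Phi|\le CAe^{-\Lambda/2}$. On the other hand, $\omega\sigma\le1$ and $\omega^2w^2=\Lambda\ge1$, so
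\[
 \int g_\omega\Phi=\frac{e^{-\omega^2\sigma^2/2}}{2\omega^s}\int\psi(t)\sin^2(\omega t_1)\dint t\ge\frac{e^{-1/2}(1-e^{-2\Lambda})}{4\omega^s}\int\psi\ge c\,\omega^{-s}.
\]
Combining these two estimates with \eqref{e:tail} and $|F_U|\le A$ yields
\[
 \kappa_d\sqrt{R^\circ(F)}\ge\int_{|t|\le1/2}(g_\omega-F_U)\Phi\ge c\,\omega^{-s}-CAe^{-\Lambda/128}.
\]
Finally, $A\omega^s\le A\omega^2\le25C_0^2\ell^2e^{2\ell}$. Hence $A\omega^se^{-\Lambda/128}\to0$ as $C_0\to\infty$, uniformly in $\ell\ge1$. For a large enough $C_0$ we get $R^\circ(F)\ge c\,\omega^{-2s}$, which proves the theorem.

For part (i) of the corollary, note that $\max_i|Y_i|\le A:=1+\sqrt{2\log(4n)}$ with probability at least $1/2$. On this event $\hat f\in\mathcal T(b\log n,A)$. We apply the theorem conditionally on $\hat f$, with $\ell\asymp\log\log n$. Part (ii) follows in the same way with $\ell\asymp\log n$. In both cases, the assumption on $D$ implies $D-d\ge Ck\ell^2$ for large $n$. \qed

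\subsection{Proof of Theorem \ref{t:pca}}

We may assume that $n$ is large. Let $P_U:=UU^\top$. The second moment matrix of $X$ is
\[
 \Sigma=\frac1{d+2}P_U+\sigma^2(I-P_U),
\]
and its eigengap is at least $1/(2(d+2))$. The Davis--Kahan theorem \cite[Theorem 2]{YWS} gives $\|\hat P-P_U\|_F\le C\|\hat\Sigma-\Sigma\|_F$ in the Frobenius norm. Every moment of $\|XX^\top\|_F=|X|^2$ is bounded uniformly in $D$. By the Marcinkiewicz--Zygmund inequality in Hilbert space,
\[
 \EE\big[\|\hat P-P_U\|_F^p\big]\le C_pn^{-p/2},\qquad p\ge2 .
\]

The projected input is $\hat PX=LT+N$, where $L:=\hat PU$ and $N:=\sigma(\hat P-P_U)(I-P_U)\xi$. Given $\hat P$, the vector $N$ is centered Gaussian with second moment at most $\|\hat P-P_U\|_F^2$. So $\EE[|N|^p]\le C_pn^{-p/2}$ as well.

Put $\rho:=h_n^{\max\{s,1\}}/\log n$. Since $d\ge2$, we have $\max\{s,1\}/(2s+d)<1/2$. Markov's inequality with a large $p$ shows that, outside an event of probability $C/n$, we have $\|\hat P-P_U\|_F\le1/2$ and all $n+1$ projected noise vectors have length at most $\rho$. The exceptional event contributes at most $C/n$ to the risk. Conditionally on its complement and on $\hat P$, Lemma \ref{l:risk} applies with $\delta=\rho$. For $\lambda=1/h_n$ and $M\ge n$, each term in its bound is at most $Ch_n^{2s}$. \qed

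\section{Discussion and Future Work}\label{s:discussion}

In the model \eqref{e:input} with $D-d\ge C\log n$, the intrinsic dimension rates of \cite{OT} persist until the length of the noise is roughly the minimax bandwidth. No change of the data-independent partition extends this range by more than a logarithmic factor. Three questions remain open.

First, we have not located the threshold exactly. By \eqref{e:window}, the largest $\tau$ at which purely random forests are minimax has order between $h_n/\sqrt{\log n}$ and $h_n\sqrt{\log n}$. Our variance bound is that of a single tree. A bound that accounts for the averaging over trees might close this gap when $D$ is large.

Second, the lower bounds concern sums of trees, and Theorem \ref{t:lower} uses the convention of \cite{OT} for empty cells. They do not cover estimators that pool the cells before averaging, or that average only over the trees whose cell at $x$ is occupied. Such estimators are ratios of ensembles. It would be useful to know how many trees they need to tolerate a fixed noise level.

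Third, the factor $(\log\log n)^{-2s}$ in Corollary \ref{c:breiman} comes from allowing arbitrary bounded leaf values. We do not know whether it can be removed for Breiman's algorithm, or whether that algorithm attains even the rate $(\log n)^{-s}$ of the isotropic STIT forest.

\end{document}
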